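# Noise-free Bayesian optimisation under uncertain inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimisation under uncertain inputs treat execution noise as extra observation noise. They therefore grow at least as $\sqrt n$ over $n$ queries, even if every query reports its true location and the exact function value. We show that in this case execution noise instead shortens the horizon. For any bounded kernel and any known execution distributions, the deterministic-inputs regret bound holds, up to logarithms, with $n$ replaced by an *effective horizon* that depends only on those distributions. Gaussian noise gives polylogarithmic regret for every bounded kernel, and Laplace noise gives bounded regret. For Matérn kernels of smoothness $\nu<d$ and noise of scale $\tau$, the minimax regret is $\tilde\Theta(\min\{n,\tau^{-d}\}^{1-\nu/d})$. We give nearly matching lower bounds, and show that the upper confidence bound algorithm uGP-UCB can have polynomial regret where polylogarithmic regret is attainable.

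## 1 Introduction

Bayesian optimisation (BO) searches for the maximum of an expensive function using a Gaussian process (GP) model. In physical systems, a query may land away from its target. Oliveira, Ott and Ramos (2019) formalised this problem and proposed uGP-UCB, which stores an estimate of each query's true location. Their analysis sets these estimates aside and adds the variability caused by execution to the observation noise. Their bounds thus grow at least as $\sqrt n$, however good the sensors are.

As an example, consider a probe dropped from the air to measure a soil property. Wind carries it away from its target, but once on the ground it reports its position and its reading precisely. Execution is then the only source of randomness. How much regret does this randomness cause?

This paper answers that question. Let $\Gamma(n)$ be the usual regret bound for noise-free BO with deterministic inputs, which is of order $n^{1-\nu/d}$ for rough Matérn kernels. We define an effective horizon $m_n\le n$ from the execution distributions and give an algorithm with regret $\tilde O(\Gamma(m_n))$. Up to logarithms, this bound cannot be improved for any kernel, or for any family of execution distributions, when the other is chosen adversarially. The algorithm corrects the GP mean with its own residuals. We also show that relying on the GP variance alone, as uGP-UCB does, can cost a power of $n$.

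## 2 Related work

Kirschner and Krause (2019) study kernel bandits in which a random context may be revealed after the action. Observing a random outcome together with its reward is also called mediator feedback. For $K$ actions, Eldowa et al. (2024) obtain regret $O(\sqrt{\mathcal Cn\log K})$, where $\mathcal C$ is a $\chi^2$-capacity. The worst-case bounds in both papers grow at least as $\sqrt n$. Metelli et al. (2021) obtain constant regret that depends on the gaps between actions, whereas our bounds are uniform over the objective.

With deterministic inputs and exact values, Bull (2011) found the optimal simple regret for Matérn kernels. The cumulative rate $n^{1-\nu/d}$ is now known up to logarithms (Li and Scarlett, 2022; Salgia et al., 2024; Iwazaki and Takeno, 2025), and GP-UCB attains it (Iwazaki, 2025). That analysis carries over to our setting, as noted in Section 4.1, and is the baseline we improve on. Ma and Scarlett (2026) prove a lower bound for general kernels with noisy outputs. Theorem 5(a) is a noise-free analogue.

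Several of our tools are established. Correcting a regression by weighted residuals is doubly robust estimation (Dudík, Langford and Li, 2011), and kernel interpolants serve as control variates in Oates et al. (2017). Elimination with a covering design follows Dudík et al. (2011), and the effective horizon is related to coverability (Amortila et al., 2024). Theorem 8 combines optimistic online learning (Rakhlin and Sridharan, 2013), chaining (Cesa-Bianchi et al., 2017) and the Widrow–Hoff bound (Cesa-Bianchi et al., 1996). Closest in spirit, Wei et al. (2020) use loss predictors in contextual bandits, where the worst-case regret remains polynomial in $n$.

## 3 Problem formulation

In round $t\le n$, with $n\geq2$, an algorithm selects a target $x_t\in\mathcal S$. The query lands at $\tilde x_t\sim P_{x_t}$ in a measurable space $\mathcal X$. The algorithm observes both $\tilde x_t$ and $y_t=f(\tilde x_t)$. With $g(x)=\mathbb E_{P_x}[f]$, the uncertain-inputs cumulative regret is
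$$\hat R_n=\sum_{t=1}^n\Big(\sup_{\mathcal S}g-g(x_t)\Big).$$
As in Oliveira et al. (2019), the benchmark is the best target under execution noise.

**Distribution assumptions:** The family $(P_x)_{x\in\mathcal S}$ is known and may depend on the target arbitrarily. We fix a net of $K<\infty$ targets such that every $P_x$ is within total variation distance $1/n$ of the law of a net point. We also fix a workspace $\mathcal X_0\subseteq\mathcal X$ with $P_x(\mathcal X_0)\ge1-1/n$ for all $x$.

**Regularity assumptions:** The kernel $k$ is measurable with $k(u,u)\le1$. The objective lies in its reproducing kernel Hilbert space $\mathcal H_k$, with $\|f\|_k\le b$. The minimax regret $R_n^*$ is the infimum over algorithms of $\sup_{\|f\|_k\le b}\mathbb E\hat R_n$.

## 4 The uGP-RC algorithm

This section recalls the noise-free GP model and then builds a *residual-corrected* elimination method, uGP-RC, on it.

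### 4.1 Gaussian process models with exact locations

Let $V_t$ be the span of $k(\cdot,\tilde x_1),\dots,k(\cdot,\tilde x_t)$. The posterior mean $\mu_t$ is the projection of $f$ onto $V_t$, and the posterior standard deviation $\sigma_t(u)$ is the distance from $k(\cdot,u)$ to $V_t$. With exact locations and no regulariser, the uncertain-inputs GP has mean and standard deviation
$$\hat\mu_t(P)=\mathbb E_P[\mu_t],\qquad \hat\sigma_t(P)=\sup\{\mathbb E_P[e]:\ \|e\|_k\le1,\ e\perp V_t\}.\tag{1}$$
Taking a supremum over sequences of locations, define
$$\Gamma(m)=\max\Big\{1,\ \sup_{\tilde x_1,\dots,\tilde x_m\in\mathcal X_0}\sum_{t=1}^m\sigma_{t-1}(\tilde x_t)\Big\}\le m.$$

The uGP-UCB algorithm maximises $\hat\mu_{t-1}(P_x)+\beta_t\hat\sigma_{t-1}(P_x)$. Since $\hat\sigma_t(P)\le\mathbb E_P[\sigma_t]$, the usual argument with $\beta_t=b$ gives $\mathbb E\hat R_n\le2b(\Gamma(n)+1)$. To do better, we use the residuals $r_t=y_t-\mu_{t-1}(\tilde x_t)$.

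**Lemma 1.** *For every sequence of locations:*

*(a) $|f-\mu_t|\le b\sigma_t$ everywhere;*

*(b) $\sum_t r_t^2/\sigma_{t-1}^2(\tilde x_t)\le b^2$, where $0/0=0$;*

*(c) the values $\sigma_{t-1}(\tilde x_t)$ that exceed $\Gamma(m)/m$ and have $\tilde x_t\in\mathcal X_0$ sum to at most $\Gamma(m)$.*

By (b), the squared residuals have a bounded sum for every kernel, even if the posterior variance does not decay.

### 4.2 Residual-corrected elimination

For a distribution $\pi$ on targets, write $P_\pi=\sum_x\pi(x)P_x$.

**Definition 2 (Effective horizon).** *Let $m_n$ be the least integer $m\ge1$ such that every finite non-empty $A\subseteq\mathcal S$ supports a distribution $\pi$ with*
$$P_x(E)\le m\big(P_\pi(E)+1/n\big)\quad\text{for all }x\in A\text{ and all measurable }E.\tag{2}$$

Clearly $m_n\le\min\{n,|\mathcal S|\}$. Set $m=m_n$, $\Gamma=\Gamma(m)$ and $\varepsilon=\Gamma/m$, and let
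$$v_t(x)=\mathbb E_{P_x}\big[\sigma_t\mathbf 1\{\sigma_t>\varepsilon\}\big],\qquad \kappa=1+2\sqrt{(3+2\log n)\log(2Kn)}.$$

**Algorithm 1 (uGP-RC).** Let $A$ be the net. For $N=1,2,4,\dots$, run the following phase, stopping after $n$ queries in total.

1. For $N$ rounds, select $x_t\in\arg\max_A v_{t-1}$. Let $\bar v=\max_A v_t$ at the end of these rounds.
2. Take $\pi$ satisfying (2), and let $w_x=\min\{m,\,dP_x/dP_\pi\}$, using the absolutely continuous part of $P_x$. For $N$ rounds, draw $x_t\sim\pi$. Over these rounds, compute
$$\hat g(x)=\frac1N\sum_t\Big(\hat\mu_{t-1}(P_x)+w_x(\tilde x_t)\,r_t\,\mathbf 1\{\sigma_{t-1}(\tilde x_t)\le\varepsilon\}\Big).$$
3. Set $\omega=b\bar v+b\Gamma\kappa/N$, and keep the targets with $\hat g(x)\ge\max_A\hat g-2\omega$.

## 5 Theoretical results

We first bound the regret of uGP-RC and then give lower bounds. We next examine uGP-UCB, and finally ask when the regret is bounded. Complete proofs are in the appendix.

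### 5.1 Bounding the regret of uGP-RC

**Theorem 3 (uGP-RC regret).** *There is a universal constant $C$ such that, for every kernel and every family of execution distributions,*
$$\mathbb E\hat R_n\le C\,b\,\Gamma(m_n)\,(\log n)^{3/2}\sqrt{\log(Kn)}.$$

*Proof sketch.* Step 1 reduces the contribution of locations with $\sigma_t>\varepsilon$ to order $b\Gamma/N$. Elsewhere, the squares of the weighted residuals sum to at most $(m\varepsilon b)^2=(b\Gamma)^2$. The estimation error thus decays as $1/N$, and each phase costs about $b\Gamma\kappa$. ∎

The next result bounds the effective horizon for common noise models.

**Proposition 4.** *Let $\mathcal S\subseteq[0,1]^d$ and $\tau\le1$.*

*(a) If $P_x=N(x,\tau^2I)$, then $m_n\le C_d(\sqrt{\log n}/\tau)^d$.*

*(b) If $P_x$ is Laplace, with density proportional to $e^{-\|u-x\|/\tau}$, then $m_n\le C_d\tau^{-d}$.*

*In both cases one can take $K\le(C_dn/\tau)^d$. For an arbitrary $\mathcal S$:*

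*(c) If all $P_x$ have densities below one function with integral $\Lambda$, then $m_n\le\lceil\sqrt{\Lambda n}/2\rceil$.*

Since $\Gamma(m)\le m$, Gaussian execution noise gives regret $\tilde O(b\tau^{-d})$ for every bounded kernel. This requires no smoothness and no bound on the information gain.

### 5.2 Lower bounds

Theorem 3 depends on the kernel through $\Gamma$, on the noise through $m_n$, and on the number of targets. Each dependence is necessary.

**Theorem 5.** *There are universal constants $c,C>0$ for which the following hold.*

*(a) For every kernel, workspace and $4\le m\le n$, some family of at most $m$ distributions on $\mathcal X_0$ has*
$$R_n^*\ge\frac{b\,(\Gamma(m)-3)}{16\log m}.$$

*(b) Take any family of $K\geq2$ distributions with $m_n\ge C\log n\log K$. For some kernel and some subset of the targets, used as the search space,*
$$R_n^*\ge\frac{c\,b\,m_n}{\log n\log K}.$$

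*(c) For every even $D\le n$, there is a problem with $K=2^D$ targets, $m_n\le3$ and $R_n^*\ge b\sqrt D/12$.*

*Proof sketch.* Parts (a) and (b) hide a function that vanishes at most reachable locations. It comes from a set of nearly maximal volume in (a), and from the dual of (2) in (b). Part (c) hides $D$ independent signs. ∎

For Matérn kernels, the bounds also meet when both the kernel and the noise are fixed.

**Corollary 6.** *Let $k$ be a Matérn kernel on $\mathbb R^d$ with $0<\nu<d$, and let $n$ be large enough.*

*(a) For $\mathcal S=[0,1]^d$ and Gaussian or Laplace noise of scale $\tau\le\tau_0(d)$,*
$$R_n^*=\tilde\Theta\big(b\min\{n,\tau^{-d}\}^{1-\nu/d}\big).$$

*(b) Over families of at most $n$ distributions on $[0,1]^d$ with densities at most $2$, the worst-case value of $R_n^*$ is $\tilde\Theta(b\,n^{(1-\nu/d)/2})$.*

*The upper bounds hide powers of $\log(n/\tau)$ and of $\log n$, respectively. The lower bounds hide only constants.*

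In (a), the regret follows the deterministic-inputs rate for $\tau^{-d}$ rounds and then essentially stops growing. In (b), a bound on the densities alone halves the exponent.

### 5.3 The regret of uGP-UCB

The standard deviation in (1) guards against a function chosen after the locations are seen. The objective is fixed before they are drawn, and ignoring this is costly.

**Theorem 7 (uGP-UCB regret).** *Let $k$ be a Matérn kernel with $\nu<d/2$, let $P_x=N(x,\tau^2I)$, and let $\beta>0$. There are $\ell,c>0$ such that, on $\mathcal S=[0,\ell]^d$, uGP-UCB with the model (1) and any $\beta_t\ge\beta$ satisfies, for all large $n$,*
$$\sup_{\|f\|_k\le b}\mathbb E\hat R_n\ge c\,n^{1/2-\nu/d}.$$

*Proof sketch.* After $N$ visits to a region, $\hat\sigma$ is of order $N^{-1/2-\nu/d}$ there. The algorithm therefore spends a constant fraction of its queries on targets with gap of order $n^{-1/2-\nu/d}$. ∎

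For the exponential kernel in the plane, uGP-UCB thus has regret $\Omega(n^{1/4})$. On the same problem, uGP-RC has polylogarithmic regret.

### 5.4 Bounded regret

When likelihood ratios are bounded, the dependence on $n$ disappears. The next result also allows output noise.

**Theorem 8.** *Let $\mathcal S\subseteq[0,1]^d$. Suppose that the $P_x$ have positive densities with respect to a common measure, and that*
$$|p_x(u)-p_{x'}(u)|\le W\|x-x'\|_\infty\,p_{x''}(u)\quad\text{for all }x,x',x'',u.$$
*Let $y_t=f(\tilde x_t)+\zeta_t$, where the $\zeta_t$ are independent of all else, centred, and of variance at most $\sigma_\zeta^2$. Then, for every kernel, some algorithm has*
$$\mathbb E\hat R_n\le3W\sqrt{d\,(b^2+2n\sigma_\zeta^2)}.$$

*Proof sketch.* Each query gives an unbiased residual-corrected estimate of the whole of $g$. An optimistic exponential-weights rule pays only for the squared residuals. ∎

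The condition holds for Laplace noise, and for Gaussian noise conditioned on a bounded region, although $W$ grows rapidly as $\tau$ decreases. It fails for Gaussian noise on $\mathbb R^d$, where some growth in $n$ is unavoidable.

**Proposition 9.** *For two targets with non-atomic distributions, $R_n^*$ is bounded uniformly over $n$ and over kernels if and only if $P_1\le CP_2$ and $P_2\le CP_1$ for some $C$.*

## 6 Conclusion

When locations and values are observed exactly, execution noise replaces the horizon $n$ by the effective horizon $m_n$. For Gaussian and Laplace noise, this removes all polynomial growth from the regret, whatever the kernel. Our lower bounds treat each kernel and each execution family separately, and treat them jointly only in the Matérn case. A formula for every pair remains open, as does a sharp extension of Theorem 3 to small errors in the sensors or in the execution model.

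## A Appendix

We first collect three auxiliary results. Here $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ rounds.

**Lemma 10.** *Let $Z_t\in[0,1]$ and bounded $Y_t$ be adapted, over a fixed finite range of $t$, and let $\lambda>0$. With probability at least $1-\delta$,*
$$\sum\mathbb E_{t-1}Z_t\le2\sum Z_t+2\log(1/\delta).$$
*With probability at least $1-2\delta$,*
$$\Big|\sum(Y_t-\mathbb E_{t-1}Y_t)\Big|\le\lambda\sum(Y_t^2+\mathbb E_{t-1}Y_t^2)+\frac{\log(1/\delta)}{\lambda}.$$

*Proof.* Both bounds are standard. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp(\mathbb EZ/2-Z)\le1$.

For an independent copy $Y'$ of $Y$, symmetry and $\cosh z\le e^{z^2/2}$ give
$$\mathbb E\exp\big(\pm\lambda(Y-Y')-\lambda^2(Y-Y')^2/2\big)\le1.$$
Using $(Y-Y')^2/2\le Y^2+Y'^2$ and Jensen's inequality in $Y'$, we obtain
$$\mathbb E\exp\big(\pm\lambda(Y-\mathbb EY)-\lambda^2(Y^2+\mathbb EY^2)\big)\le1.$$
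Apply these bounds conditionally, multiply over $t$, and use Markov's inequality. ∎

**Lemma 11.** *Let $f_1,\dots,f_M$ have norm at most $b$ and lie in $[0,a]$ almost surely under every $P_x$. Suppose that $\sup_x\mathbb E_{P_x}[f_i]\ge\Delta$ for each $i$, and that $M^{-1}\sum_iP_x(f_i\ne0)\le p$ for each $x$. If $\Delta\ge4ap$, then*
$$R_n^*\ge\frac\Delta4\min\Big\{n,\frac1{2p}\Big\}.$$

*Proof.* Draw $i$ uniformly, and couple the run on $f_i$ with the run on the zero function, whose targets are $x_t^0$. The runs agree until a location with $f_i\ne0$ occurs. If $t-1\le1/(2p)$, they agree before round $t$ with probability at least $1/2$.

Regret is non-negative, and on this event it is at least $\Delta-\mathbb E_{P_{x_t^0}}[f_i]$ in round $t$. The subtracted term is non-negative with mean at most $ap$. The expected regret of the round is therefore at least $\Delta/2-ap\ge\Delta/4$. ∎

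For a Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$, up to equivalence of norms. On cubes we use Sobolev–Slobodeckij norms, so that $\sum_Q\|e\|_{H^s(Q)}^2\le C\|e\|_k^2$ for disjoint cubes. Call a cube *filled* if each of its $L^d$ equal subcubes contains an observed location, where $L=L(d,\nu)$ is a large constant. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

**Lemma 12.** *For a Matérn kernel and $\rho\le1$:*

*(a) a sum of $M$ disjointly supported translates of $\varphi(\cdot/\rho)$ has norm at most $C\sqrt M\rho^{-\nu}$;*

*(b) if $Q$ is a filled cube of side $\rho$ and $e$ vanishes at the observed locations, then $\sup_Q|e|\le C\rho^\nu\|e\|_{H^s(Q)}$;*

*(c) if $\mathcal X_0$ is a cube of side $D\ge1$, then $\Gamma(m)\le CD^\nu\sum_{i\le m}i^{-\nu/d}$.*

*Proof.* These facts are known; for (c), compare Wenzel et al. (2023).

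(a) For integers $j\geq0$, the squared $H^j$ norm is at most $CM\rho^{d-2j}$. Interpolate to $j=s$.

(b) By the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding, a polynomial of degree less than $s$ is uniformly within $C\rho^\nu\|e\|_{H^s(Q)}$ of $e$ on $Q$. For large $L$, Markov's polynomial inequality bounds its supremum on $Q$ by twice its largest absolute value at the observed locations, where $e=0$.

(c) Applying (b) to a grid gives, for each $j\geq1$, a subspace of dimension at most $j$ within distance $CD^\nu j^{-\nu/d}$ of every $k(\cdot,u)$, $u\in\mathcal X_0$. The decreasing eigenvalues of any $i$-point Gram matrix thus satisfy $\sum_{l>j}\lambda_l\le CiD^{2\nu}j^{-2\nu/d}$, and $\lambda_1\le i$. Hence $\lambda_l\le CiD^{2\nu}l^{-1-2\nu/d}$. Since $i!\ge(i/e)^i$, the determinant is at most $(CD^{2\nu}i^{-2\nu/d})^i$.

A Gram determinant is the product of the successive posterior variances, and deleting locations only increases these. So the $i$-th largest value of $\sigma_{t-1}(\tilde x_t)$ is at most $CD^\nu i^{-\nu/d}$. ∎

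### A.1 Proof of Lemma 1

Let $\phi_t(u)$ be the component of $k(\cdot,u)$ orthogonal to $V_t$. Then $f(u)-\mu_t(u)=\langle f,\phi_t(u)\rangle_k$ and $\|\phi_t(u)\|_k=\sigma_t(u)$, which gives (a). The vectors $\phi_{t-1}(\tilde x_t)$ are orthogonal, so (b) is Bessel's inequality.

Deleting locations only increases the remaining standard deviations. Any $m$ or fewer of the values in (c) therefore sum to at most $\Gamma(m)$. Each exceeds $\Gamma(m)/m$, so there are fewer than $m$ of them. ∎

### A.2 Proof of Theorem 3

Fix a completed phase and condition on the history before its Step 2. For $x\in A$ and a round $t$ of Step 2, put
$$e_t=f-\mu_{t-1},\qquad G_t=\{\sigma_{t-1}\le\varepsilon\},\qquad Y_t=w_x(\tilde x_t)\,r_t\,\mathbf 1_{G_t}(\tilde x_t).$$

**Bias.** The measure $P_x-w_xP_\pi$ is the positive part of $P_x-mP_\pi$. By (2), its mass is at most $m/n$. Given the past, $\tilde x_t\sim P_\pi$, so
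$$g(x)-\hat\mu_{t-1}(P_x)-\mathbb E_{t-1}Y_t=\int_{G_t^c}e_t\,dP_x+\int_{G_t}e_t\,d(P_x-w_xP_\pi).$$
Since $v_t$ decreases with $t$, Lemma 1(a) bounds the absolute value by
$$b\bar v+b\varepsilon m/n\le b\bar v+b\Gamma/N.$$

**Fluctuation.** Let $Z_t=r_t^2\,\mathbf 1_{G_t}(\tilde x_t)/(\varepsilon b)^2$, which does not depend on $x$. Lemma 1(b) gives $\sum Z_t\le1$, and $w_x\le m$ gives $Y_t^2\le(b\Gamma)^2Z_t$. By the first part of Lemma 10, with probability at least $1-1/n$, every $x\in A$ has
$$\sum(Y_t^2+\mathbb E_{t-1}Y_t^2)\le V:=(b\Gamma)^2(3+2\log n).$$
Apply the second part to each $x$, with $\delta=1/(2Kn)$ and $\lambda=\sqrt{\log(2Kn)/V}$. With overall probability at least $1-2/n$,
$$\Big|\sum(Y_t-\mathbb E_{t-1}Y_t)\Big|\le b\Gamma(\kappa-1)\quad\text{for all }x\in A.$$
Together with the bias bound, this gives $|\hat g-g|\le\omega$ on $A$.

**Step 1.** By monotonicity, $N\bar v$ is at most the sum of $v_{t-1}(x_t)$ over Step 1. Each term is the conditional mean of $\sigma_{t-1}(\tilde x_t)\mathbf 1\{\sigma_{t-1}(\tilde x_t)>\varepsilon\}$. In expectation, at most one of the $n$ locations falls outside $\mathcal X_0$. Lemma 1(c) therefore gives
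$$\mathbb E\sum_{\text{phases}}N\bar v\le\Gamma+1.$$

**Regret.** Restricting to the net costs at most $2b$, and the first phase costs at most $4b$. At most $J=\log_2n$ phases are completed. The event that some confidence bound fails thus costs at most $(2J/n)(2bn)=4bJ$.

Otherwise, the best net point is never removed, and the survivors of a phase are within $4\omega$ of it. The next phase has at most $4N$ rounds and costs at most $16N\omega$. Hence
$$\mathbb E\hat R_n\le6b+4bJ+16b(\Gamma+1)+16Jb\Gamma\kappa.\qquad∎$$

### A.3 Proof of Proposition 4

(a) Partition $[0,1]^d$ into $M\le C_d(\sqrt{\log n}/\tau)^d$ cubes of diameter at most $\tau/\sqrt{2\log n}$. Let $\pi$ be uniform on one point of $A$ from each cube that meets $A$.

Suppose that $x'$ represents the cube of $x$. Under $P_x$, the variable $\log(dP_x/dP_{x'})$ is $N(a^2/2,a^2)$ with $a\le1/\sqrt{2\log n}$. It exceeds $3/2$ with probability at most $1/n$. Thus $P_x(E)\le e^{3/2}MP_\pi(E)+1/n$.

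(b) Use cubes of diameter at most $\tau$, within which likelihood ratios are at most $e$.

In both cases $x\mapsto P_x$ is $C_d/\tau$-Lipschitz in total variation, which bounds $K$.

(c) For distributions $\pi,\eta$ on $A$, let
$$F(\pi,\eta)=\sum_x\eta(x)\int(p_x-mp_\pi)_+.$$
This is continuous, convex in $\pi$ and linear in $\eta$. Since $(a-c)_+\le a^2/(4c)$,
$$F(\eta,\eta)\le\int_{\{p_\eta>0\}}\frac{\sum_x\eta(x)p_x^2}{4m\,p_\eta}\le\frac{\Lambda}{4m}.$$
By the minimax theorem, some $\pi$ has $\int(p_x-mp_\pi)_+\le\Lambda/(4m)$ for all $x\in A$. This gives (2) once $m\ge\sqrt{\Lambda n}/2$. ∎

### A.4 Proof of Theorem 5

**(a)** Let $U_i$ be the supremum of the square root of the Gram determinant over $i$ points of $\mathcal X_0$, with $U_0=1$. Put $\delta_i=U_i/U_{i-1}\le1$, and $\delta_i=0$ if $U_i=0$.

For any $m$ locations in $\mathcal X_0$, sort the positive values of $\sigma_{t-1}(\tilde x_t)$ as $a_1\ge a_2\ge\cdots$. Deleting locations shows that $a_1\cdots a_i\le U_i=\delta_1\cdots\delta_i$ for every $i$. Summation by parts then gives
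$$\sum_i(\delta_i-a_i)\ge\sum_ia_i\log(\delta_i/a_i)\ge0.$$
Consequently,
$$\Gamma(m)\le3+\log m\cdot\max_{4\le i\le m}i\delta_i.$$

Take a maximising $i$. We may assume $\delta_i>0$, since otherwise the claim is trivial. Choose $u_1,\dots,u_i$ whose root determinant is at least $U_i/2$, and use the point masses at these locations as the family.

Each $k(\cdot,u_j)$ is at distance at least $\delta_i/2$ from the span of the others. So some $f_j$ of norm at most $b$ equals $b\delta_i/2$ at $u_j$ and vanishes at the other points. Lemma 11 with $a=\Delta=b\delta_i/2$ and $p=1/i$ gives $R_n^*\ge b\,i\delta_i/16$.

**(b)** Let $m=m_n-1$, and take a set $A$ on which no $\pi$ satisfies (2). Write $q(E)=\max_{x\in A}P_x(E)$. For every $\pi$, some $E$ has $q(E)>m/n$ and $P_\pi(E)/q(E)<1/m$. By the minimax theorem, there is a random set $E$, taking finitely many values, with $q(E)>m/n$ and
$$\mathbb E[P_x(E)/q(E)]\le2/m\quad\text{for all }x\in A.$$
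The values of $q(E)$ lie in at most $J=\lceil\log_2n\rceil$ intervals $(q,2q]$ with $q\ge m/n$. Condition on the most likely interval. Then $\mathbb E P_x(E)\le4qJ/m$ for all $x\in A$.

Draw $M=\lfloor m/(32J)\rfloor$ independent copies $E_i$, and let $z_i\in A$ attain $q(E_i)$. Call $i$ good if $\sum_{j\ne i}P_{z_i}(E_j)\le q/2$. This sum has mean at most $q/8$. By two applications of Markov's inequality, at least half the indices are good with probability at least $1/2$.

For each $x\in A$, the sum $\sum_jP_x(E_j)/(2q)$ has independent terms in $[0,1]$ and mean at most $1/16$. Its exponential therefore has mean at most $2$. By a union bound, with probability at least $3/4$,
$$\sum_jP_x(E_j)\le2q\log(8K)\quad\text{for all }x\in A.$$

Fix an outcome in both events. For good $i$, let $E_i'=E_i\setminus\bigcup_{j\ne i}E_j$. These sets are disjoint, and $P_{z_i}(E_i')\ge q/2$. Their indicators are orthonormal for the kernel
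$$k(u,u')=\sum_{i\text{ good}}\mathbf 1_{E_i'}(u)\mathbf 1_{E_i'}(u').$$

Apply Lemma 11 to the functions $b\mathbf 1_{E_i'}$, with $a=b$, $\Delta=bq/2$ and $p=4q\log(8K)/M$. The assumption on $m_n$ ensures $\Delta\ge4ap$. Also $1/(2p)\le m/q\le n$. Hence $R_n^*\ge bM/(64\log(8K))$.

**(c)** Let $\mathcal X=\{1,\dots,D\}\times\{\pm1\}$, with $k(u,u')=\mathbf 1\{u=u'\}$. For $x\in\{\pm1\}^D$, set $P_x(i,e)=(2+ex_i)/(4D)$. Likelihood ratios are at most $3$, so $m_n\le3$.

For uniform random signs $\theta_i$, let $f(i,e)=be\theta_i/\sqrt{2D}$. Then $\|f\|_k=b$ and $g(x)=b\langle x,\theta\rangle/(2D)^{3/2}$. In each of the first $D/2$ rounds, at least $D/2$ signs are unseen. The expected regret is at least $b(D/2)^2/(2D)^{3/2}\ge b\sqrt D/12$. ∎

### A.5 Proof of Corollary 6

The upper bounds follow from Theorem 3, Proposition 4, Lemma 12(c) and $m_n\le n$. The workspace is a cube of side $C\log n$ in (a), and the unit cube in (b).

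For the lower bounds, use $M\asymp\rho^{-d}$ disjointly supported functions $f_i=a\varphi((\cdot-z_i)/\rho)$, with $a=cb\rho^\nu$. By Lemma 12(a), each has norm at most $b$.

In (a), take $\rho=\max\{\tau,n^{-1/d}\}$ and $z_i\in\mathcal S$. Since $\rho\geq\tau$, we have $\mathbb E_{P_{z_i}}[f_i]\ge c_da$. For small $\rho$, Lemma 11 applies with $p=1/M$ and gives $R_n^*\ge cb\rho^{\nu-d}$.

In (b), take $M\asymp\sqrt n$, and place the balls of radius $\rho$ around the $z_i$ in one half of the cube. Let $q\asymp1/M$ be their common volume. Let $P_i$ spread mass $q$ uniformly on the $i$-th ball, and mass $1-q$ uniformly on the other half of the cube. Lemma 11 applies with $\Delta\asymp qa$ and $p=q/M\asymp1/n$, giving $R_n^*\ge cbM^{1-\nu/d}$. ∎

### A.6 Proof of Theorem 7

Here $s/d<1$. We take $\ell$ to be an integer. Constants do not depend on $\ell$ unless indicated.

**Upper bound on the standard deviation.** Fix one of the $\ell^d$ unit cubes $B$ partitioning $\mathcal S$. Let $\mathcal D_j$ be the dyadic cubes of $\mathbb R^d$ with side $2^{-j}$, for $j\ge0$. Write $\underline p_Q$ and $\bar p_Q$ for the infimum and supremum of $p_x(u)$ over $x\in B$ and $u\in Q$. Gaussian decay gives, for each $0\le\alpha<1$,
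$$\sup_j\sum_{Q\in\mathcal D_j}2^{-jd}\,\bar p_Q^{\,2}\,\underline p_Q^{-2\alpha}\le C_\alpha.\tag{3}$$

Every point lies in a largest unfilled cube among the $\mathcal D_j$. On such a cube, bound a function $e$ from (1) by applying Lemma 12(b) to the parent cube, or by Sobolev embedding if $j=0$. The Cauchy–Schwarz inequality at each level gives
$$\sup_{x\in B}\hat\sigma_t(P_x)\le C\sum_{j\ge0}2^{-j\nu}\Big(\sum_{Q\in\mathcal D_j\text{ unfilled}}2^{-2jd}\,\bar p_Q^{\,2}\Big)^{1/2}.$$

Each query aimed at $B$ hits a given subcube of $Q$ with conditional probability at least $\underline p_Q2^{-jd}L^{-d}$. Fix $\alpha\in(s/d,1)$. The probability that an $(N+1)$-th query is aimed at $B$ while $Q$ is unfilled is at most
$$C\min\{1,(N\underline p_Q2^{-jd})^{-2\alpha}\}.$$
Count the standard deviation at that query as zero if the query does not occur. By (3) and Jensen's inequality, its mean for $N\ge1$ is at most
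$$C\sum_j2^{-js}\min\{1,(2^{jd}/N)^\alpha\}\le CN^{-s/d}.$$
Summing over $N$ and $B$ yields
$$\mathbb E\sum_{t\le n}\hat\sigma_{t-1}(P_{x_t})\le C\ell^dn^{1-s/d}.\tag{4}$$

**Lower bound on the standard deviation.** Let $Z$ count the locations that fall in $[0,1]^d$ up to time $n$. Divide this cube into subcubes of side $\rho\asymp(1+Z)^{-1/d}$, at least half of which are empty. Place a bump of height $c\rho^s$ in each empty subcube. By Lemma 12(a), their sum is admissible in (1). Hence, for all $t\le n$,
$$\hat\sigma_t(P_0)\ge c(1+Z)^{-s/d}.\tag{5}$$

**Regret.** Take $f=n^{-s/d}k(\cdot,z)$ with $z=(\ell,\dots,\ell)$. Its norm is at most $b$ for large $n$, and $|\hat\mu_t|\le\|f\|_k\le n^{-s/d}$. The selection rule therefore implies
$$\hat\sigma_{t-1}(P_{x_t})\ge\hat\sigma_{t-1}(P_0)-2n^{-s/d}/\beta.$$
Combining this with (4), (5) and Jensen's inequality gives $1+\mathbb EZ\ge c\,\ell^{-d^2/s}n$.

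Let $T$ count the rounds with $\|x_t\|\le\ell/2$. Then $\mathbb EZ\le\mathbb ET+Cne^{-c\ell^2}$. For a large fixed $\ell$ and all large $n$, it follows that $\mathbb ET\ge c_\ell n$.

As a function of $x-z$, the expectation $\mathbb E_{P_x}[k(\cdot,z)]$ has a positive integrable Fourier transform. It is thus continuous, with a unique maximum at $x=z$. Each round counted by $T$ therefore costs at least $c_\ell n^{-s/d}$. The result follows from $1-s/d=1/2-\nu/d$. ∎

### A.7 Proof of Theorem 8

The function $g$ is $Wb$-Lipschitz for $\|\cdot\|_\infty$. Keep one target from each dyadic cube of level $J=\lceil\log_2n\rceil$ that meets $\mathcal S$. This costs at most $Wb$ in total. Put $B^2=b^2+2n\sigma_\zeta^2$, $T=WB/(2\sqrt d)$ and $T_j=2^{-j}T$.

**Potential.** Let $F$ be a function on the retained targets. At level $J$, let $\Phi_Q(F)$ be its value at the target in $Q$. At level $j<J$, sum over the occupied children of $Q$:
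$$\Phi_Q(F)=T_j\log\sum_{Q'}\exp\big(\Phi_{Q'}(F)/T_j\big).$$
The root potential $\Phi$ is convex, and its gradient is a probability vector. Also $\Phi(F)\ge\max F$ and $\Phi(0)\le2Td\log2$.

Differentiating twice in a $\Lambda$-Lipschitz direction $\xi$ gives
$$\Phi_Q''=\mathbb E[\Phi_{Q'}'']+T_j^{-1}\operatorname{Var}(\Phi_{Q'}'),$$
where $Q'$ is drawn with the softmax weights. Each $\Phi_{Q'}'$ is an average of $\xi$ within $Q$, so the variance is at most $\Lambda^24^{-j}/4$. Summing over levels gives $\Phi''\le\Lambda^2/(2T)$.

**Algorithm.** Start with $h_0=0$ and $F_0=0$. In round $t$, set $a_t(x)=\mathbb E_{P_x}[h_{t-1}]$ and draw $x_t\sim q_t=\nabla\Phi(F_{t-1}+a_t)$. Then set
$$r_t=y_t-h_{t-1}(\tilde x_t),\qquad h_t=h_{t-1}+r_tk(\cdot,\tilde x_t),$$
$$\xi_t(x)=r_t\,\frac{p_x(\tilde x_t)}{p_{x_t}(\tilde x_t)},\qquad F_t=F_{t-1}+a_t+\xi_t.$$

**Analysis.** Expanding the norm gives
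$$\|f-h_t\|_k^2\le\|f-h_{t-1}\|_k^2-r_t^2+2r_t\zeta_t.$$
Since $\mathbb E[r_t\zeta_t]\le\sigma_\zeta^2$, we get $\mathbb E\sum r_t^2\le B^2$.

The function $\xi_t$ is $W|r_t|$-Lipschitz. Using convexity for the step $a_t$ and the second-derivative bound for the step $\xi_t$,
$$\Phi(F_t)-\Phi(F_{t-1})\le\langle q_t,a_t+\xi_t\rangle+\frac{W^2r_t^2}{4T}.$$
Finally, $\mathbb E_{t-1}[a_t+\xi_t]=g$. Summing and taking expectations yields
$$\mathbb E\hat R_n\le Wb+2Td\log2+\frac{W^2B^2}{4T}\le3\sqrt d\,WB.\qquad∎$$

### A.8 Proof of Proposition 9

Sufficiency is Theorem 8 with two targets. For necessity, suppose without loss of generality that $P_2\le CP_1$ fails for every $C$. Fix a large integer $M$ and a set $E$ with $P_2(E)>MP_1(E)$.

By Lyapunov's convexity theorem, $E$ splits into $M$ sets $E_i$ that have equal masses under each measure. Let $\theta=P_2(E_i)\le 1/M$, so that $P_1(E_i)\le\theta/M$. Take
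$$k=\sum_i\mathbf 1_{E_i}\otimes\mathbf 1_{E_i},\qquad f_0=-\frac b{4M}\mathbf 1_E,\qquad f_i=f_0+\frac b2\mathbf 1_{E_i}.$$
All these functions have norm at most $b$. Target 1 is better under $f_0$, and target 2 is better under each $f_i$ with $i\geq1$. The gap is at least $b\theta/8$ in every case.

Let $n=\lceil M/\theta\rceil$ and $T=\lceil\log M/(4\theta)\rceil\le n/2$. Draw the successive locations for each target in advance. Call $E_i$ *missed* if it contains none of the first $n$ locations of target 1 and none of the first $T$ of target 2. This has probability at least
$$(1-\theta/M)^n(1-\theta)^T\ge cM^{-1/2}.$$
The sets are disjoint, so these events are pairwise negatively correlated. By Chebyshev's inequality, for large $M$, at least $c\sqrt M/2$ sets are missed with probability at least $3/4$.

Suppose that, under $f_0$, the algorithm selects target 2 more than $T$ times with probability at least $1/2$. Its regret under $f_0$ is then at least $c'b\log M$.

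Otherwise, with probability at least $1/4$, it selects target 2 at most $T$ times and at least $c\sqrt M/2$ sets are missed. For each missed $E_i$, the run on $f_i$ is then identical to the run on $f_0$. The regret averaged over $i$ is at least $c'M^{-1/2}nb\theta\ge c'b\sqrt M$.

Both bounds diverge as $M\to\infty$. ∎
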